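# The Price of Gradual Latent Dynamics: Sharp Precision Bounds for State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time latent language models let each token drive a hidden state along an ODE, with the aim of making the state evolve gradually. We ask what such a model can compute as the Lipschitz constant $L$ of its drift tends to zero while tokens keep arriving at unit rate. In a fixed dimension $d$, the model eventually cannot remember its last token. It can nevertheless track the running product in every finite group, for all time, in dimension two. We characterize the finite automata that survive this limit and determine its price for groups. When $dL$ is small, a non-solvable group needs $\Theta(\log\frac1L\cdot\log\frac1{dL})$ bits of precision. A solvable group of derived length $\ell$ needs $(\ell-1)\log_2\frac1L+O(1)$ bits once $d$ exceeds a constant. The lower bounds hold for arbitrary nonlinear, time-dependent drifts, even on random inputs.

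## 1. Introduction

A language model that follows a program or a game must keep track of a changing state. The standard test of this ability is the word problem of a finite group: read group elements and report their running product (Merrill et al., 2024).

Jia (2026) proposed CT-LLM, a language model in which each token drives a latent ODE for one unit of time. Part of the motivation is that the representation should evolve gradually. A small speed does not express this, because rescaling the latent space changes the speed at will. The scale-free measure is the Lipschitz constant $L$ of the drift: the flow needs about $1/L$ tokens to deform its state space appreciably. Small $L$ also matters for Jia's convergence theorem, whose solver constants grow like $e^{TL}$ in the text length $T$ (Eq. (29) of that paper).

We ask what this gradualness costs. One cannot simply slow down a working model, because the tokens do not slow down with it. Each token acts almost as a translation, and translations commute, so one might expect only solvable groups to survive. In fact every finite group survives, and its algebraic structure determines the precision required.

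Our contributions are as follows.

- **A precision law:** We prove matching upper and lower bounds for tracking finite groups (Theorem 4.4 and Table 1).
- **A limit on every gradual flow:** Below the required precision, accuracy on random words over $A_5$ falls to chance (Theorem 4.1 and Corollary 4.5).
- **A classification:** An automaton can be tracked in a fixed dimension for every $L>0$ exactly when it is reversible inside each strongly connected component (Theorem 4.6).

*Table 1.* Optimal precision for $2\le d\le c/L$. Constants depend on the task.

| Task | Bits |
|---|---|
| Solvable group $G$ of derived length $\ell$, with $d\ge2\log_2\lvert G\rvert$ | $(\ell-1)\log_2\frac1L+O(1)$ |
| Non-solvable group | $\Theta(\log\frac1L\cdot\log\frac1{dL})$ |
| Remembering the last token | impossible |

## 2. Related Work

**State tracking in recurrent models.** The closest results concern layers with affine recurrences. At finite precision, nonnegative eigenvalues preclude parity (Sarrof et al., 2024; Grazzi et al., 2025). Shakerinava et al. (2026) show that $k$ complex diagonal layers at finite precision track exactly the groups of derived length at most $k$. Heo et al. (2026) relate depth to Lie algebra extensions. They simulate any word problem up to length $T$ with $O(\log T)$ abelian layers, using a state dimension exponential in $T$. Our lower bounds assume neither layers nor linearity, and our construction handles non-solvable groups at unbounded length in the plane.

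**Near-identity and reversible dynamics.** Bartlett et al. (2018) factor a smooth bi-Lipschitz map into many near-identity maps. Here only one such map is available per token. Zhou (2026) bounds recall capacity through the Lipschitz constant of a transition, rather than its distance from the identity. Reversibility obstructs remembering the last token in quantum and probabilistic automata (Nayak, 1999; Golovkins & Kravtsev, 2002), and our entropy budget is in the spirit of Nayak's argument.

**Borrowed tools.** The contraction of commutators near the identity goes back to Zassenhaus (1938), and Ghys (1993) developed it for diffeomorphisms. Lemma A.1 is a quantitative form of a computation of Aishwarya & Li (2024). We also use the cascade decomposition of Krasner & Kaloujnine (1951) and the two-register simulation of Branicky (1995). To our knowledge, the precision law, the classification, and the thinning construction behind them are new.

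## 3. Formulation and Preliminaries

**Latent dynamics.** A model has a fixed initial state $X_0\in\mathbb R^d$ and reads tokens $a_0,a_1,\dots$ from a finite vocabulary through

$$\mathrm dX_s=b(s,X_s,a_t)\,\mathrm ds,\qquad s\in(t,t+1]. \tag{1}$$

A readout $\pi(\cdot\mid X_t)$ gives a distribution over answers. All norms are Euclidean unless stated otherwise.

**Assumption 3.1.** The drift is piecewise continuous in $s$, is $L$-Lipschitz in $X$, and satisfies $\|b\|\le B$. The probability of each answer is $K$-Lipschitz in $X$. The constants $L,B,K$ are positive.

The *token map* $f_{t,a}$ sends $X_t$ to $X_{t+1}$ when $a_t=a$. A composition $\varphi$ of $n$ token maps and inverse token maps is the time-$n$ map of an ODE with the same bounds. By Grönwall's inequality,

$$\|\varphi(x)-x\|\le nB,\qquad \operatorname{Lip}(\varphi)\le e^{nL},\qquad \operatorname{Lip}(\varphi-\mathrm{id})\le e^{nL}-1. \tag{2}$$

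**State tracking.** An automaton has a finite state set $\mathcal Q$, a start state $p_0$, and transitions $p_{t+1}=a_t\cdot p_t$. We assume that every state is reachable. A model *tracks* the automaton if $\pi(p_t\mid X_t)\ge2/3$ for every input and every $t\ge0$.

Throughout, $G$ is a finite group of order $q\ge2$. Tracking $G$ means that the tokens are its elements and the state is $g_t=a_{t-1}\cdots a_0$. The derived series is $G^{(0)}=G$, $G^{(j+1)}=[G^{(j)},G^{(j)}]$. The group is solvable if some $G^{(\ell)}$ is trivial, and the least such $\ell$ is its derived length.

**Performance metric.** The *precision* of a model is $\log_2(BK)$, which is invariant under rescaling. We write $P_G(d,L)$ for its infimum over models that track $G$.

This quantity has a geometric meaning. Tracking forces latent states with different answers to be at least $1/(3K)$ apart. Conversely, a separation $\delta$ permits $K=2/\delta$ (Lemma A.3). Up to an additive constant, $P_G$ therefore counts the binary scales between the bound on one token's displacement and the finest distinction the readout must make.

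## 4. State Tracking with Gradual Flows

### 4.1. A Limit on Accuracy

**Theorem 4.1 (Accuracy Bound).** *Let the tokens be independent and uniform on $G$. Let $k\ge0$ and $n_k=(4q)^k$, and suppose $2n_kL\le1$. Under Assumption 3.1, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\,\pi(g_t\mid X_t)\le\frac1{|G^{(k)}|}+2BK(2n_kL)^k+n_k\varepsilon_T,$$

*where*

$$\varepsilon_T=\sqrt{q\Big(dL+\frac{\ln q+d\ln(1+BKT^2)}{T}\Big)}+\frac6T.$$

*Proof.* See Appendix A.1. □

The middle term comes from commutators. Each level of the derived series shrinks displacements by a factor of at most $2n_kL$. That fact alone proves nothing, because commutators involve inverse flows, which the model never runs and which need not respect its answers. We use an entropy argument to show that they approximately respect the joint law of latent state and answer. The last term is the error of this approximation.

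### 4.2. Construction

**Thinning the input.** A gradual flow can operate counters at full token rate, by turning them through small angles. An arbitrary finite-state update takes it about $1/L$ tokens. We therefore use counters to make nontrivial group multiplications rare.

List $G=\{\gamma_0=1,\gamma_1,\dots,\gamma_{q-1}\}$. A *thinning stage* holds $w\in\{0,1\}^{q-1}$, read as a binary integer with $w_1$ least significant. On input $\gamma_j$, it adds one modulo $2^j$ to its lowest $j$ bits, obtaining $w'$. Put

$$\beta_i=\gamma_{i-1}\gamma_i^{-1},\qquad \Gamma(w)=\beta_1^{w_1}\cdots\beta_{q-1}^{w_{q-1}}.$$

The stage outputs the element $o\in G$ defined by

$$\gamma_j\,\Gamma(w)=\Gamma(w')\,o. \tag{3}$$

**Lemma 4.2 (Thinning).** *Let $M=2^{q-1}$. If a time interval contains $\nu$ nonidentity inputs, it contains at most $(1-1/M)\nu+1$ nonidentity outputs.*

*Proof.* The identity input leaves $w$ unchanged and gives $o=1$. Consider an input $\gamma_j$ with $j\ge1$. If the lowest $j$ bits are all ones, they become zeros. Then $\Gamma(w)=\beta_1\cdots\beta_j\Gamma(w')=\gamma_j^{-1}\Gamma(w')$, so $o=1$. Otherwise the integer $w$ increases by one. Since $0\le w<M$, this second case cannot occur for $M$ successive nonidentity inputs. Hence at least $\lfloor\nu/M\rfloor$ of them give $o=1$. □

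**From counters to a flow.** After $O(\log\frac1{dL})$ stages, only $O(d)$ nonidentity outputs remain in each window of order $1/L$ tokens. A slow register in $\mathbb R^d$ can multiply these. We place the counters on nested circles, like epicycles, at a cost of $O(\log\frac1L)$ bits each.

**Theorem 4.3 (Gradual Tracking of Every Group).** *Let $d\ge2$ and $dL\le1/2$. There is a model satisfying Assumption 3.1 with $\pi(g_t\mid X_t)=1$ for all inputs and times, and with*

$$\log_2(BK)=O_G\Big(\log\frac1L\cdot\log\frac1{dL}\Big).$$

*Its reachable states are bounded, and its drift is the same on every token interval. It remains correct if the state is perturbed by at most $c_GL/K$ after every token, where $c_G>0$.*

*Proof.* See Appendix A.2. □

The trajectories in this construction have constant velocity within each token interval, so an Euler solver integrates them exactly. The perturbation bound means that the state can be rounded after every token.

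### 4.3. The Precision Law

**Theorem 4.4 (Optimal Precision).** *There is $c_G>0$ such that the following hold uniformly for $2\le d\le c_G/L$.*

*(a) If $G$ is not solvable, then*

$$P_G(d,L)=\Theta_G\Big(\log\frac1L\cdot\log\frac1{dL}\Big).$$

*(b) If $G$ is solvable of derived length $\ell$, then $P_G(d,L)=O_G(\log\frac1L)$. If also $d\ge2\log_2q$, then*

$$P_G(d,L)=(\ell-1)\log_2\frac1L+O_G(1).$$

*Proof.* See Appendix A.3. □

For example, in dimension ten, each halving of $L$ asymptotically costs nothing for parity, one bit for $S_3$, and two bits for $S_4$. For $S_5$, the average cost per halving grows without bound. Width helps little: dimension $d=L^{-0.99}$ still requires order $\log^2\frac1L$ bits.

The next statement covers $L=1/T$, where the factor $e^{TL}$ in Jia's analysis is bounded.

**Corollary 4.5 (Finite Horizon).** *Fix $d\ge2$, let $G=A_5$ and $L=1/T$, and let $T\to\infty$. Precision $O(\log^2T)$ suffices for perfect accuracy. For some $c>0$, every model with precision at most $c\log^2T$ has average accuracy at most $1/60+o(1)$ over the first $T$ positions of a uniformly random input.*

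*Proof.* See Appendix A.3. □

### 4.4. General Automata

Call an automaton *component-reversible* if no token sends two distinct states of a strongly connected component to the same state of that component.

**Theorem 4.6 (Classification).** *A component-reversible automaton can be tracked in dimension $2+2|\mathcal Q|$ for every $L>0$. For any other automaton there is $c>0$ such that every model tracking it has $dL\ge c$.*

*Proof.* See Appendix A.4. □

This reverses the order of difficulty familiar from diagonal state-space models. Those models remember the last token easily, but at fixed depth and precision they cannot track $A_5$.

## 5. Conclusion

Gradual latent flows can track exactly the component-reversible automata. For groups, they pay for gradualness in precision, at a rate set by the derived series.

These results concern representation by general Lipschitz drifts. We make no claim about training, network size, or second derivatives of the drift. Our constants for non-solvable groups are exponential in $|G|$, and we do not determine the leading constant in Theorem 4.4(a).

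# A. Proofs

## A.1. Proof of Theorem 4.1

Write $h$ for differential entropy and $H$ for Shannon entropy, both in nats.

**Lemma A.1 (Entropy Loss).** *Let $X$ take finitely many values in $\mathbb R^d$, let $Z\sim\mathcal N(0,\sigma^2I)$ be independent of $X$, and let $f$ be a token map. Then $h(f(X)+Z)\ge h(X+Z)-dL$.*

*Proof.* Let the values $x_i$ of $X$ move along the ODE with velocities $v_i$, so that $\|v_i-v_j\|\le L\|x_i-x_j\|$. Let $Y$ be the moving point plus $Z$, with density $\varrho$. Let $w_i(y)$ be the posterior probability of $x_i$ given $Y=y$, and put $\bar x=\sum w_ix_i$ and $\bar v=\sum w_iv_i$.

We have $\partial_s\varrho=-\operatorname{div}(\varrho\bar v)$. Two integrations by parts give $\frac{\mathrm d}{\mathrm ds}h(Y)=\mathbb E\operatorname{div}\bar v(Y)$. They are valid because $\varrho$ is a finite Gaussian mixture and $\bar v$ and its gradient are bounded. Since $\nabla w_i=w_i(x_i-\bar x)/\sigma^2$,

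$$|\operatorname{div}\bar v(y)|=\frac1{2\sigma^2}\Big|\sum_{i,j}w_iw_j\langle v_i-v_j,x_i-x_j\rangle\Big|\le\frac L{\sigma^2}\sum_iw_i\|x_i-\bar x\|^2\le\frac L{\sigma^2}\sum_iw_i\|x_i-y\|^2.$$

The expectation of the right side is $L\,\mathbb E\|Z\|^2/\sigma^2=dL$. Integrate over one unit of time. □

**Lemma A.2 (Tokens Barely Change the Law).** *Let the tokens be independent and uniform on $G$, and let $\rho>0$. There are numbers $I_t\ge0$ such that, for every $T\ge1$,*

$$\frac1T\sum_{t<T}I_t\le dL+\frac{\ln q+d\ln(1+BT/\rho)}T. \tag{4}$$

*Moreover, if $\psi:\mathbb R^d\times G\to[0,1]$ is $\Lambda$-Lipschitz in its first argument, then for all $a,a'\in G$,*

$$\big|\mathbb E\,\psi(f_{t,a}(X_t),ag_t)-\mathbb E\,\psi(f_{t,a'}(X_t),a'g_t)\big|\le\sqrt{qI_t}+2\Lambda\rho. \tag{5}$$

*Proof.* Take an independent $Z\sim\mathcal N(0,\rho^2I/d)$ and define

$$\mathcal E_t=H(g_t)+h(X_t+Z\mid g_t),\qquad I_t=I\big(a_t;\,(X_{t+1}+Z,g_{t+1})\big).$$

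The token $a_t$ is independent of $(X_t,g_t)$, and multiplication by $a$ permutes $G$. Apply Lemma A.1 conditionally on $g_t$. Given $a_t=a$, the joint entropy of $(X_{t+1}+Z,g_{t+1})$ is then at least $\mathcal E_t-dL$. Hence $I_t\le\mathcal E_{t+1}-\mathcal E_t+dL$.

Since $\|X_T-X_0\|\le BT$, the Gaussian maximum-entropy bound gives

$$\mathcal E_T-\mathcal E_0\le\ln q+\tfrac d2\ln(1+B^2T^2/\rho^2).$$

Summing over $t$ proves (4).

Let $\nu_a$ be the law of $(f_{t,a}(X_t)+Z,ag_t)$, and let $\bar\nu$ be the average of these laws. Then $\sum_a\mathrm{KL}(\nu_a\|\bar\nu)=qI_t$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\nu_a,\nu_{a'})\le\sqrt{qI_t}$. Removing $Z$ changes each expectation of $\psi$ by at most $\Lambda\,\mathbb E\|Z\|\le\Lambda\rho$. This proves (5). □

*Proof of Theorem 4.1.* Take $\rho=1/(KT)$ and fix $t<T$. Define bijections $\hat f_a(x,g)=(f_{t,a}(x),ag)$. A *move* is a map $\hat f_{a'}^{-1}\hat f_a$. The inverse of a move is a move. Every product of moves has the form $(x,g)\mapsto(\varphi(x),\gamma g)$, and we call $\gamma$ its *label*.

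**Step 1: Short products nearly preserve accuracy.** Applying (5) to $\psi\circ\hat f_{a'}^{-1}$ shows that, for any move $\mu$,

$$|\mathbb E\,\psi(\mu(X_t,g_t))-\mathbb E\,\psi(X_t,g_t)|\le\sqrt{qI_t}+2e^L\Lambda\rho.$$

Consider a product $\mu_1\cdots\mu_n$ with $n\le n_k$, and let $\psi_0(x,g)=\pi(g\mid x)$. Apply the last inequality to $\mu_i$ and $\psi_0\circ\mu_1\cdots\mu_{i-1}$. By (2), this function has $\Lambda\le e^{2(i-1)L}K$, so $2e^L\Lambda\rho\le2e/T\le6/T$. Summing over $i$ gives

$$\mathbb E\,\pi(\gamma g_t\mid\varphi(X_t))\ge\mathbb E\,\pi(g_t\mid X_t)-n_k\big(\sqrt{qI_t}+6/T\big). \tag{6}$$

**Step 2: Deep commutators move points very little.** Put $\Delta(\varphi)=\sup_x\|\varphi(x)-x\|$, which is subadditive under composition. For $\varphi=\mathrm{id}+u$ and $\chi=\mathrm{id}+v$,

$$\varphi\chi(x)-\chi\varphi(x)=[u(x+v(x))-u(x)]-[v(x+u(x))-v(x)].$$

Since $[\varphi,\chi]=(\varphi\chi)(\chi\varphi)^{-1}$, it follows that

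$$\Delta([\varphi,\chi])\le\operatorname{Lip}(u)\Delta(\chi)+\operatorname{Lip}(v)\Delta(\varphi). \tag{7}$$

We claim that for $j\le k$, every $\gamma\in G^{(j)}$ labels a product of at most $n_j$ moves with $\Delta(\varphi)\le2B(2n_kL)^j$. For $j=0$, use $\hat f_1^{-1}\hat f_\gamma$.

Assume the claim for some $j<k$. Every element of $G^{(j+1)}$ is a product of at most $q$ commutators of elements of $G^{(j)}$, since these commutators generate a group of order at most $q$. Substituting the products already constructed uses at most $4qn_j=n_{j+1}$ moves. By (2) and (7), the displacement bound is multiplied by at most

$$2q(e^{2n_jL}-1)\le8qn_jL\le2n_kL.$$

This proves the claim.

**Step 3: The readout cannot separate a coset.** For every $\gamma\in G^{(k)}$, Step 2 and (6) give

$$\mathbb E\,\pi(\gamma g_t\mid X_t)\ge\mathbb E\,\pi(g_t\mid X_t)-n_k\big(\sqrt{qI_t}+6/T\big)-2BK(2n_kL)^k.$$

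The left sides sum to at most one over $\gamma\in G^{(k)}$. Average over $\gamma$ and then over $t<T$, using (4) and concavity of the square root. □

## A.2. Proof of Theorem 4.3

**Lemma A.3 (Residual Steps Are Flows).** *Let $L\le1$ and $E\subset\mathbb R^d$. Let each $D_a:E\to\mathbb R^d$ be $L/2$-Lipschitz with norm at most $B$. There is a drift with constants $L$ and $B$, the same on every token interval, whose token maps equal $\mathrm{id}+D_a$ on $E$.*

*Also, for finitely many sets $E_p$ at mutual distance at least $\delta$, there is a readout with $K=2/\delta$ and $\pi(p\mid x)=1$ on $E_p$.*

*Proof.* By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $D_a$ and project its values onto the ball of radius $B$.

For $0\le s\le1$, the map $\Phi_s=\mathrm{id}+sD_a$ is a bijection with a $2$-Lipschitz inverse, by the contraction principle. On each token interval set

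$$b(t+s,x,a)=D_a(\Phi_s^{-1}(x)).$$

This drift has the required bounds, and its trajectories are $s\mapsto x+sD_a(x)$.

For the readout, at most one of the functions $\max\{0,1-2\operatorname{dist}(x,E_p)/\delta\}$ is nonzero at any point. Use them as the probabilities of all answers but one, and give that answer the remaining mass. □

**Cascades.** A *cascade* of depth $J$, width $m$ and modulus $N$ has states $u=(u_1,\dots,u_J)$ with $u_j\in(\mathbb Z/N)^m$. A token $a$ produces the state $a\cdot u$ by adding to each $u_j$ a vector

$$c_j(u_1,\dots,u_{j-1},a)\in\{0,\dots,q\}^m,$$

computed from the old values of the earlier levels.

Put $\omega=L/6$. We attach a *register* $y\in\mathbb R^{2m}$ with update $y\mapsto y+V_a(u,y)$. We require $V_a(u,\cdot)$ to be defined on a subset $\Omega_u$ of the ball of some radius $R$, to be $3\omega$-Lipschitz there, and to have norm at most $R$. Its dependence on $u$ is unrestricted.

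Let $\zeta$ be the $N$th root of unity with least positive argument, and let $\zeta^{u_j}\in\mathbb C^m=\mathbb R^{2m}$ be the vector of its powers. Define

$$x(u,y)=\sum_{j=1}^J\theta^{j-1}\zeta^{u_j}+\theta^J\frac\omega Ry,\qquad\theta=\frac1{2N\sqrt m}. \tag{8}$$

**Lemma A.4 (Epicycles).** *Let $L\le1$ and $N\ge7q/\omega$. If $u\ne u'$, $y\in\Omega_u$ and $y'\in\Omega_{u'}$, then $\|x(u,y)-x(u',y')\|\ge\theta^J$. There is a drift with constants $L$ and $B=2\omega\sqrt m$ whose token maps send $x(u,y)$ to $x(a\cdot u,\,y+V_a(u,y))$ for all $y\in\Omega_u$.*

*Proof.* Suppose $u$ and $u'$ first differ at level $j$. Put $\chi=\|\zeta^{u_j}-\zeta^{u'_j}\|\ge4/N$. The later terms of (8) contribute a difference of at most

$$2\sqrt m\sum_{i\ge j}\theta^i\le4\sqrt m\,\theta^j\le\theta^{j-1}\chi/2. \tag{9}$$

The two points $x,x'$ therefore satisfy $\|x-x'\|\ge\theta^{j-1}\chi/2\ge\theta^J$. In particular, the required displacement $D_a$ is a well-defined function of the point $x(u,y)$.

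For $0\le c\le q$ we have $|\zeta^c-1|\le7q/N\le\omega$. So the term of (8) with coefficient $\theta^i$ moves by at most $\theta^i\omega\sqrt m$, and $\|D_a\|\le2\omega\sqrt m$.

Now compare $D_a(x)$ with $D_a(x')$. The levels before $j$ cancel. Level $j$ has the same increment at both points, so it contributes at most $\omega\theta^{j-1}\chi$. The later terms contribute at most $\omega$ times the bound (9). Hence

$$\|D_a(x)-D_a(x')\|\le\tfrac32\omega\theta^{j-1}\chi\le3\omega\|x-x'\|.$$

When $u=u'$, the same bound follows from the hypothesis on $V_a$. Since $3\omega=L/2$, Lemma A.3 applies. □

*Proof of Theorem 4.3.* Put $m=\lfloor d/2\rfloor$. If $d$ is odd, the model ignores the last coordinate. Set

$$M=2^{q-1},\qquad W=(M+1)m,\qquad S=q^{2M+3},\qquad\eta=\frac\omega{2S},$$

$$n=2\lceil\eta^{-1}\ln(8S)\rceil,\qquad k=\lceil M\ln(n/m)\rceil,\qquad N=2nWq.$$

Then $m<n=O_G(1/L)$, $k=O_G(\log\frac1{dL})$ and $N\ge7q/\omega$. *Epoch* $\tau$ consists of the tokens $a_t$ with $\tau n\le t<(\tau+1)n$.

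**Step 1: Thinning.** Pass each token through $k$ thinning stages in succession, all started at zero. Let $w^i_t$ be the state of stage $i$ at time $t$. Let $z_t$ be the product of the last stage's outputs before time $t$, with the latest on the left. By (3) and induction on $t$,

$$g_t=\Gamma(w^1_t)\cdots\Gamma(w^k_t)\,z_t. \tag{10}$$

By Lemma 4.2, the number of nonidentity outputs of the last stage in an epoch is at most $(1-1/M)^kn+M\le m+M\le W$.

**Step 2: Logging.** We use two logs. Each has a pointer $\iota\in\mathbb Z/W$ and slots $v\in(\mathbb Z/q)^W$, initially zero. In epoch $\tau$, log $\tau\bmod2$ is active and the other is idle. A final output $\gamma_j\ne1$ adds $j$ to slot $\iota$ of the active log and then advances its pointer by one.

Suppose that at most $W$ entries have been made since the slots held $v^{\rm old}$. Each slot has then changed at most once. With $j_i=(v_i-v^{\rm old}_i)\bmod q$ and indices modulo $W$, the product of these entries is

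$$\gamma_{j_{\iota-1}}\gamma_{j_{\iota-2}}\cdots\gamma_{j_{\iota-W}}. \tag{11}$$

We arrange everything so far as a cascade. Its levels are a clock modulo $2n$, then the bits of the stages in order, then one pointer level and $M+1$ levels of $m$ slots for each log. Scalar levels use only their first coordinate.

Bit $i$ of a stage flips exactly when its input is $\gamma_j$ with $j\ge i$ and all lower bits are ones. That input is a function of the token and the earlier stages. A log's increments depend on the clock, the final output and, for the slots, the pointer. Thus every increment depends only on the token and earlier levels.

All moduli divide $N$, so we count modulo $N$ and read the appropriate residues. The depth is

$$J=1+k(q-1)+2(M+2)=O_G\Big(\log\frac1{dL}\Big).$$

**Step 3: Records.** A symbol in $\{0,\dots,S-1\}$ encodes a group element and $M+1$ slots of each log. A *record* $\xi\in\Sigma=\{0,\dots,S-1\}^m$ therefore holds a copy of the slots of both logs. We use the group field of its first coordinate only.

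Let $\xi_\tau$ record $z_{\tau n}$ and the slots at time $\tau n$, with the unused group fields equal to $1$. Put $\xi_{-1}=\xi_0$.

For a cascade state $u$, define $F_u:\Sigma\to\Sigma$ as follows. Compute (11) for the idle log, taking $v^{\rm old}$ from the record. Multiply the record's first group field on the left by the result. Then overwrite the record's copy of the idle log with its current slots.

The map $F_u$ does not change during an epoch. In epoch $\tau$, Step 2 gives $F_u(\xi_{\tau-1})=\xi_\tau$. For $i\ge2$, coordinate $i$ of $F_u(\xi)$ depends only on coordinate $i$ of $\xi$. So records that differ in $\nu\ge1$ coordinates have images that differ in at most $2\nu$ coordinates.

**Step 4: The register.** Write $y=(y^1,y^2)\in\mathbb R^m\times\mathbb R^m$, starting at $(\xi_0,\xi_0)$. During the first half of an epoch, $y^1$ is the *source*. It stays fixed while

$$y^2\leftarrow y^2+\eta\big(F_u(\operatorname{round}y^1)-y^2\big).$$

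During the second half, $y^2$ is the source. It stays fixed while

$$y^1\leftarrow y^1+\eta\big(\operatorname{round}y^2-y^1\big).$$

Let $\Omega_u$ consist of the points of $[-1,S]^{2m}$ whose source is within $1/4$ of $\Sigma$ in the maximum norm. With $R=S\sqrt{2m}$, the required norm bounds hold.

If two rounded sources differ in $\nu$ coordinates, the sources are at least $\sqrt\nu/2$ apart. The goals that they prescribe are at most $S\sqrt{2\nu}$ apart. So the goal is a $3S$-Lipschitz function of the source, and $V_a(u,\cdot)$ has Lipschitz constant at most $\eta(3S+1)\le2\omega$. Lemma A.4 supplies the drift.

**Step 5: Correctness under perturbations.** Allow a disturbance of $y$ of maximum norm at most $1/(8n)$ after each token. Distances between registers in this step are in the maximum norm. We claim that at the start of each half epoch:

- the source is within $3/16$ of its intended record, which is $\xi_{\tau-1}$ in the first half of epoch $\tau$ and $\xi_\tau$ in the second;
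- the other half of the register is within $1/4$ of $\Sigma$.

This holds initially. Disturbances total at most $1/16$ over a half epoch, so the source stays within $1/4$ of its record and rounds correctly. The other half therefore moves toward the fixed goal $\xi_\tau$. It stays in $[-1,S]^m$ and finishes within

$$(1-\eta)^{n/2}S+\tfrac1{16}\le\tfrac3{16}$$

of that goal. The halves then exchange roles, which proves the claim. In particular, $y\in\Omega_u$ at all times.

By (8), any perturbation of the latent state in $\mathbb R^{2m}$ is a disturbance of $y$ alone. It is admissible if its norm is at most $\theta^J\omega/(8nR)$.

**Step 6: Readout.** In epoch $\tau$, the cascade state and the rounded source determine $\xi_\tau$. Applying (11) to the active log then gives $z_t$, and (10) gives $g_t$.

Reachable latent states with different products thus differ in $u$ or in the rounded source. In either case, they are at least $\delta=\theta^J\omega/(2R)$ apart. Lemma A.3 gives a perfect readout with $K=2/\delta$, so

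$$BK=8R\sqrt m\,\theta^{-J}.$$

Since $\log(1/\theta)$ and $\log(R\sqrt m)$ are $O_G(\log\frac1L)$, the precision bound follows. The admissible perturbation equals $1/(2nK)\ge c_GL/K$. By (8), the states have norm at most $2\sqrt m$. □

## A.3. Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.*

**Step 1: Lower bounds.** Suppose that $G^{(k)}$ is nontrivial and $n_k\sqrt{qdL}\le1/12$. Then $2n_kL\le\sqrt L\le1$. For a model that tracks $G$, letting $T\to\infty$ in Theorem 4.1 gives $\frac23\le\frac12+2BK(2n_kL)^k+\frac1{12}$. Hence

$$BK\ge\tfrac1{24}(2n_kL)^{-k}. \tag{12}$$

If $G$ has derived length $\ell$, then $k=\ell-1$ is allowed once $c_G$ is small. This gives $\log_2(BK)\ge(\ell-1)\log_2\frac1L-O_G(1)$.

If $G$ is not solvable, take $k=\lfloor\log_{4q}(1/(12\sqrt{qdL}))\rfloor$. For small $c_G$, we have $k=\Omega_G(\log\frac1{dL})$. Now (12) gives $\log_2(BK)\ge\frac k2\log_2\frac1L-\log_224$. Together with Theorem 4.3, this proves (a).

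**Step 2: Upper bound for solvable groups.** Put $m=\lfloor\log_2q\rfloor$ and $N=q\lceil7/\omega\rceil$. The abelian group $G^{(j-1)}/G^{(j)}$ can be generated by $m$ elements and has exponent dividing $q$. So there is a homomorphism $\alpha_j$ from $(\mathbb Z/N)^m$ onto it that is already surjective on $\{0,\dots,q-1\}^m$.

We construct a cascade and maps $\Psi_j(u_1,\dots,u_j)\in G/G^{(j)}$ such that $\Psi_j(0)=1$ and $\Psi_j(a\cdot u)=a\Psi_j(u)$. The map $\Psi_0$ is trivial. Given $\Psi_{j-1}$, choose a set-theoretic section $\lambda:G/G^{(j-1)}\to G/G^{(j)}$ with $\lambda(1)=1$. Define $\Psi_j$ and choose $c_j$ by

$$\Psi_j=\lambda(\Psi_{j-1})\,\alpha_j(u_j),\qquad\alpha_j(c_j)=\lambda(a\Psi_{j-1})^{-1}\,a\,\lambda(\Psi_{j-1}).$$

The last expression lies in $G^{(j-1)}/G^{(j)}$ and depends only on $a$ and the earlier levels. Then

$$\Psi_j(a\cdot u)=\lambda(a\Psi_{j-1})\,\alpha_j(c_j)\,\alpha_j(u_j)=a\Psi_j(u).$$

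Thus $\Psi_\ell$ reads the running product from a cascade of depth $\ell$.

If $d\ge2\log_2q$, apply Lemmas A.4 and A.3 with the trivial register $y=0$, ignoring any extra coordinates. This gives

$$BK=4\omega\sqrt m\,\theta^{-\ell}=O_G(L^{-(\ell-1)}).$$

For arbitrary $d\ge2$, regard each coordinate as its own level. The cascade then has width one and depth $m\ell$, so its precision is $O_G(\log\frac1L)$. This proves (b). □

*Proof of Corollary 4.5.* Theorem 4.3 gives the upper bound. For the converse, $A_5^{(k)}=A_5$ for every $k$. Take $k=\lfloor\frac14\log_{4q}T\rfloor$, so that $n_k\le T^{1/4}$. If $\log_2(BK)\le c\log^2T$, then $n_k\varepsilon_T=O(T^{-1/4}\log T)$. The middle term in Theorem 4.1 is at most $2BK(2T^{-3/4})^k$, which tends to zero when $c$ is small. □

## A.4. Proof of Theorem 4.6

**Step 1: Necessity.** Suppose that a token sends distinct states $p,p'$ to a common state, with all three in one component. Following that token by suitable words gives a nonempty word $U$ that sends both $p$ and $p'$ to $p$, and a nonempty word $U'$ that sends both to $p'$. Passing to powers, we may assume that they have a common length $n$.

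After a fixed prefix reaching $p$, feed a tracking model independent uniform blocks from $\{U,U'\}$. Rescale time so that each block is one token. The constants become $nL$ and $nB$.

Identify the two blocks with the elements of $\mathbb Z/2$, and apply Lemma A.2 to $\psi(x,g)=\pi(p\mid x)$. Its expectation is at least $2/3$ after $U$ and at most $1/3$ after $U'$. So $\frac13\le\sqrt{2I_t}+2K\rho$ for every $t$. Use (4), let $T\to\infty$, and then let $\rho\to0$. This gives $dL\ge1/(18n)$.

**Step 2: Removing the group part.** Now let the automaton be component-reversible. We may assume $|\mathcal Q|\ge2$ and $L\le1/2$.

For each token $a$, the transitions that stay inside a component form a partial injection of that component. Extend these to a permutation $\tilde a$ of $\mathcal Q$ that preserves every component. Put $g_t=\tilde a_{t-1}\cdots\tilde a_0$. Apply the construction of Theorem 4.3 to the symmetric group of $\mathcal Q$, with $L/2$ in place of $L$. It tracks $g_t$ in the plane with $L/4$-Lipschitz displacements and some separation $\delta>0$.

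Order $\mathcal Q$ so that transitions between components go upward. Put $r_t=g_t^{-1}(p_t)$. Then $r_{t+1}=\operatorname{next}_t(r_t)$, where

$$\operatorname{next}_t(r)=(\tilde a_tg_t)^{-1}\big(a_t\cdot g_t(r)\big).$$

This map depends only on $g_t$ and $a_t$. It fixes $r$ if the transition from $g_t(r)$ stays in its component. Otherwise it sends $r$ to a larger state.

**Step 3: Recording the jumps.** For each $r\in\mathcal Q$, keep integer counters $\mathrm{in}_r$ and $\mathrm{out}_r$. Order them by $r$, with $\mathrm{in}_r$ before $\mathrm{out}_r$. Initially $\mathrm{in}_{p_0}=1$ and all others are zero. Call $r$ *live* if $\mathrm{in}_r>0$ and $\mathrm{out}_r=0$. At each token, update simultaneously:

- increase $\mathrm{in}_r$ by one if some live $r'<r$ has $\operatorname{next}_t(r')=r$;
- increase $\mathrm{out}_r$ by one if $\mathrm{in}_r>0$ and $\operatorname{next}_t(r)\ne r$.

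By induction, $r_t$ is the only live state, and the counters of all larger states are zero. Each increment depends only on $g_t$, $a_t$ and earlier counters.

Put $\kappa=L/(8|\mathcal Q|)$. Store the $i$th counter, multiplied by $\delta\kappa^i$, in a new coordinate. For a fixed token, if its increment differs at two reachable points, those points differ in $g_t$ or in an earlier counter. They are then at least $\delta\kappa^{i-1}$ apart, so the displacement of this coordinate is $\kappa$-Lipschitz.

The full displacement is bounded and has Lipschitz constant at most $L/4+2|\mathcal Q|\kappa=L/2$ on the reachable set. Since $p_t=g_t(r_t)$, points with different answers are at least $\delta\kappa^{2|\mathcal Q|}$ apart. Lemma A.3 gives a tracking model in dimension $2+2|\mathcal Q|$. □
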